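# The Observability Loss of Assigning Random Range Sensors to Targets in a Convex Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of $2L$ range sensors, in disjoint pairs, to $L$ targets when all positions are independent and uniform in a fixed convex polygon of unit area. A pair is valued by the Zhou–Tokekar lower bound on the inverse condition number, which is at most one. For stationary targets, the expected optimal value is $L-\Theta(1)$ if the polygon has no acute angle, and $L-\Theta(\log L)$ otherwise. In a square, the expected loss summed over all targets therefore stays bounded as their number grows. We also determine the order of the loss for every common speed bound $u\le1$. Finally, we show that for stationary targets the greedy algorithm loses $\Omega(\sqrt{\log\log L})$ in expectation.

## I. Introduction

How well two range sensors can track a target depends on the shape of the triangle that the three points form. Zhou and Tokekar [1], [2] measure this by a lower bound on the inverse condition number of the observability matrix. They assign disjoint sensor pairs greedily and prove a $1/3$ guarantee. On random instances in a square, they find the greedy value close to an upper bound in which pairs may share sensors. We ask what the optimal value of these random instances is.

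Earlier guarantees for pair assignment concern the worst case [1]–[4], and we know of no average-case analysis for this measure. In a square, one can match the sensors to the two quarter-turns of the target set using the theorem of Ajtai, Komlós and Tusnády [5]. This bounds the loss by $\sqrt L$, up to logarithms. Random three-dimensional assignment is well understood for independent costs [6], [7], but here about $L^3$ costs are determined by only $3L$ points. Müyesser and Pokrovskiy [8] handle a similar dependence, matching random subsets of a finite group $G$ along the equation $xy=z$. They need density at least $|G|^{-1/10^{100}}$, whereas our problem corresponds to density about $|G|^{-1/2}$.

Our first contribution is the exact order of the expected loss for uniform points in any convex polygon. For stationary targets, it is bounded precisely when no angle is acute. In both cases, forbidding targets to share sensors changes the expected loss by only a constant factor (Sections III and IV). Our second contribution is that the expected loss of the greedy algorithm is unbounded, even for stationary targets in a square (Section V).

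The construction reduces the number of unassigned targets geometrically by tree-shaped exchanges, an idea of Frieze and Sorkin [6]. They refresh the costs in every round, which is not possible here. We instead show that an arbitrary partial assignment can be improved. We use Kahn's rounding theorem [9], a sampling argument in the style of Rudelson and Vershynin [10], and a weight correction similar to regularity boosting [11]. The greedy analysis uses descending chains, as in Spencer [12].

## II. Problem Formulation for Random Sensor Assignment

Identify the plane with $\mathbb C$. For a target $t$ and sensors $p,q$, let $\sigma_{\min}\le\sigma_{\max}$ be the singular values of the real matrix with rows $t-p$ and $t-q$. If the target's speed is at most $u$, the value of the pair is [1, Theorem 1]
$$\omega_u(t,p,q)=\frac{\sigma_{\min}}{\sqrt{\sigma_{\max}^2+u^2}}.$$

**Problem 1 (Random Unique Pair Assignment).** Place $L$ targets and $2L$ sensors independently and uniformly in a polygon $\Omega$ of unit area. Assign disjoint sensor pairs to the targets so as to maximize the sum of the values.

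The *loss* of an assignment is the sum of $1-\omega_u$ over its targets. Let OPT be the optimal value, and let RELAX be the optimal value when pairs must be distinct but may overlap. Let GREEDY be the value obtained by repeatedly taking the best remaining triple. Constants $c,C>0$ may depend on $\Omega$, but not on $L$ or $u$.

**Theorem 1.** Let $\Omega$ be a convex polygon of unit area, $L\ge2$ and $0\le u\le1$. Then
$$\mathbb E[L-\mathrm{OPT}]=\begin{cases}\Theta(1+Lu^2)&\text{if $\Omega$ has no acute angle,}\\ \Theta\big(\log L+Lu^2\log(2/u)\big)&\text{otherwise,}\end{cases}$$
where $u^2\log(2/u)=0$ at $u=0$. The same holds for $\mathbb E[L-\mathrm{RELAX}]$.

**Theorem 2.** Let $\Omega$ be a convex polygon of unit area and $u=0$. For all large $L$,
$$\mathbb E[L-\mathrm{GREEDY}]\ge c\sqrt{\log\log L}.$$

## III. Bounding the Loss from Below

Put $\ell=1-\omega_0$, $d_\pm=|q-t\mp i(p-t)|$ and $\Delta=\min(d_+,d_-)$. A triangle is *perfect* if $\Delta=0$, that is, if it is isosceles with a right angle at $t$.

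**Lemma 1.**

1. $\ell=\Delta/\sigma_{\max}$.
2. $\max\{\ell,\ c\min(1,u^2/\sigma_{\max}^2)\}\le1-\omega_u\le\ell+u^2/\sigma_{\max}^2$.
3. If two of the points are fixed and distinct in $\Omega$, and the third is uniform, then $\ell$ has density at most $Cx$ at $x\in[0,1/2]$.

*Proof.* The numbers $d_\pm^2$ equal the squared Frobenius norm of the matrix, plus or minus twice its determinant. Hence $\{d_+,d_-\}=\{\sigma_{\max}\pm\sigma_{\min}\}$, which gives (1). Part (2) follows from $\omega_u=\omega_0(1+u^2/\sigma_{\max}^2)^{-1/2}$.

For (3), let $z_\pm$ be the two perfect positions of the third point $z$. Then $d_+/d_-=|z-z_+|/|z-z_-|$. So $\{\ell\le x\}$ consists of two discs of radius $\kappa|z_+-z_-|/(1-\kappa^2)$, where $\kappa=x/(2-x)$. Their area has derivative $O(x)$. ∎

*Proof of the lower bounds in Theorem 1.* Let every target take its best pair, which bounds both OPT and RELAX from above. A target has a pair with $\ell\le x$ with probability at most $CL^2x^2$, so its expected loss is at least $c/L$. Since $\sigma_{\max}\le C$, its loss is also at least $cu^2$.

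Now suppose that $\Omega$ has an acute corner at the origin. If $\ell$ is below a small constant, then $p-t$ and $q-t$ have comparable lengths and are nearly perpendicular. If they were much longer than $|t|$, the vectors $p$ and $q$ would be nearly perpendicular too. This is impossible, because $\Omega$ lies in an acute wedge. Thus $\ell\le c$ implies $\sigma_{\max}\le C|t|$.

For $x\le c$, a pair with $\ell\le x$ therefore has $|p-t|\le C|t|$ and $\Delta\le Cx|t|$. Such a pair exists with probability at most $CL^2|t|^4x^2$. So a target with $|t|\ge L^{-1/2}$ has expected loss at least $c/(L|t|^2)$. By Lemma 1(2), every target also loses at least $c\min(1,u^2/|t|^2)$. Integrating over $t$ and multiplying by $L$ gives the two claimed terms. ∎

## IV. Constructing the Assignments

Let $T$ be the set of targets, and split the sensors by label into classes $P,Q$ of size $L$. The elements of $V=T\cup P\cup Q$ are *vertices*. In this section a *triple* has one vertex in each class, and a *matching* is a set of disjoint triples. A set is *balanced* if it meets the three classes equally. For a balanced set $U$, let $\mathrm{Loss}(U)$ be the least loss of a partition of $U$ into triples.

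### A. Polygons without acute angles

We prove a stronger statement, which is needed for acute corners. Taking $Z=N_0=\emptyset$ gives the first upper bound in Theorem 1.

**Theorem 3.** Let $\Omega$ be a simple polygon of unit area with no acute interior angle, and let $Z$ be a compact subset of its interior. There are $\varepsilon_0,C>0$, depending on $\Omega$ and $Z$, such that the following holds for all $L$ and $u\ge0$. Fix a set $N_0$ of at most $\varepsilon_0L$ vertices before sampling the positions. Then
$$\mathbb E\max_N\mathrm{Loss}(V\setminus N)\le C(1+Lu^2).$$
The maximum is over balanced $N\supseteq N_0$ with $|N|\le\varepsilon_0L$ and $N\setminus N_0$ lying in $Z$. It is zero if there is no such $N$.

We may assume that $L$ is large. For a small constant $a$, a *$\delta$-edge* is a triple with $\Delta\le\delta$ and $\sigma_{\max}\ge a$. Its loss is at most $\delta/a+u^2/a^2$.

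Right angles need care, since a target near one lies in few perfect triangles. Fix a small $r_0$, with $Z$ more than $2r_0$ from the boundary. Near a right-angled corner, use coordinates in which $\Omega$ is the positive quadrant, and define the *depth* of $(x,y)$ as $\min(x+y,r_0)$. All other points have depth $r_0$. The points of depth $r_0$ form a polygon $\Omega_0$ whose angles all exceed $\pi/2$.

Put $r_k=16^{-k}r_0$, and call $r_k$ *admissible* if $r_k\ge C_0L^{-1/2}$. Let
$$z(\delta)=L(L\delta)^{-4/3},\qquad \gamma(\delta)=(L\delta)^{-2}+L^{-1}.$$
Lemmas 2–4 are proved in the appendix. The first supplies edges that avoid any small set.

**Lemma 2.** Let $r_0,a$ be small enough, let $C_0$ be large enough, and let $|N_0|\le L/4$. With probability $1-O(1/L)$, the following hold for all admissible $r$ and all $\delta\ge1/L$.

1. At most $r^{15/8}L$ vertices have depth less than $r$.
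2. Suppose $J\subseteq X\subseteq V$, $|X|\le r^{3/2}L$, $|J|>z(\delta)$, and all targets in $J$ have depth at least $r$. Then some $\delta$-edge has one vertex in $J$ and two outside $X\cup N_0$. If $J$ consists of targets of depth less than $r_0$, these two can be taken within $2r_0$ of the boundary.

Given nonnegative weights on edges, the *load* of a vertex or pair is the total weight of the edges containing it. We use the following result.

**Kahn's theorem** [9]. For every $k$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If a weighted $k$-uniform hypergraph has vertex loads at most $1$ and pair loads at most $\eta$, then it has a matching of size at least $1-\varepsilon$ times its total weight.

**Lemma 3.** There is $\tau\in(0,1/2]$, depending only on $\Omega_0$, with the following property. For every $\varepsilon>0$, there are $a,\delta_0,C$ such that, for each $\delta\le\delta_0$, the following holds with probability at least $1-C\gamma(\delta)$. For every balanced $S\subseteq V\cap\Omega_0$ there are weights on the $\delta$-edges such that:

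- the load of each vertex $v$ is at most $1-\tau\mathbf 1_S(v)$, and the shortfalls sum to at most $\varepsilon L$;
- each edge has weight at most $C(L\delta)^{-2}$, and each pair has load at most $C\gamma(\delta)$.

The next lemma is the exchange step. It rematches a random set $F$ by letting each vertex of an existing triple take two vertices of $F$.

**Lemma 4.** For every $\varepsilon\in(0,1/2)$ there is $\zeta>0$ with the following property. Let a fixed matching $M$ be divided into blocks of one or two triples. Each block is *open* with probability $\theta\le\varepsilon$, and is otherwise *closed*. An open block contributes some of its vertices to a random set $F$. Different blocks behave independently, and $\Pr(v\in F)=\theta b(v)$, where $b:V(M)\to[1/2,1]$.

Let $b':V(M)\to[1/2,1]$ be constant on each triple and have the same sum as $b$. For each class $i$, let $x_i$ be weights on the $\delta$-edges inside $V(M)$ such that:

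- on class $i$, loads are at most $b'$, with total shortfall at most $\varepsilon L$;
- on the other classes, loads are at most $b$;
- pair loads are at most $\alpha\theta$ and edge weights at most $\beta\theta^2$, where $\alpha(1+\beta)^2\le\zeta$.

Then some closed triples can be replaced by at most $|F|/2$ disjoint $\delta$-edges, which cover exactly the vertices of those triples and part of $F$. The expected number of uncovered vertices of $F$ is at most $C\varepsilon\theta L$, with $C$ absolute.

We choose the constants in the order $r_0$, $\tau$, a large integer $K$, and $\varepsilon_0=180^{-K}$. We then apply Lemma 3 with $\varepsilon=\varepsilon_0$, decreasing $a$ if Lemma 2 requires it. Finally we choose large constants $C_*$ and then $m_0$. Assume the conclusions of Lemma 2, whose failure adds $O(1)$ to the expected loss, and fix $N$.

**Targets closest to the corners.** Consider the admissible $r<r_K$ in increasing order. Let $g$ be the number of targets outside $N$ with depth in $[r,16r)$. For $j=0,1,\dots$, use Lemma 2(2) to match them by disjoint $(2^j/L)$-edges until at most $z(2^j/L)$ remain. Here $X$ consists of the targets of depth less than $16r$ and the sensors already used, so
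$$|X|\le3(16r)^{15/8}L\le r^{3/2}L.$$
The edges avoid $Z$ and $N_0$, and hence $N$. The sum of their errors $\Delta$ is at most
$$\sum_{j\ge0}\frac{2^j}{L}\min\{g,\ L2^{-4(j-1)/3}\}\le C(g/L)^{1/4}\le Cr^{15/32}.$$
Summed over $r$, this is $O(1)$. The targets below the least admissible depth number $O(1)$ in expectation, and we give them arbitrary unused sensors outside $N$.

Let $N^+$ consist of $N$ and all vertices matched so far. It is balanced, and $|N^+|\le4\cdot180^{-K}L$ because $16^{15/8}>180$.

**The remaining targets.** The *level* of a remaining target is the least $k$ for which its depth is at least $r_k$. Thus $0\le k\le K$. Sensors have level zero. For a matching in $V\setminus N^+$, define the potential
$$\Phi=\sum_{t\text{ unassigned}}2^{\mathrm{level}(t)},$$
where the sum is over targets. For $m_0\le m\le L$, put
$$\kappa(m)=(m/L)^{1/6}+m^{-1/4},\qquad\delta(m)=C_*\kappa(m)/m.$$
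At $\delta=\delta(m)$ we have $\delta\le\delta_0$ and $L\delta\ge C_*(L/m)^{5/6}$. Hence
$$z\le m/C_*,\qquad \gamma\le\min\{2m/L,\ C_*^{-2}+1/L\}.\tag{1}$$

**Lemma 5.** Suppose that the conclusion of Lemma 3 holds at $\delta=\delta(m)$. Then any matching $M$ in $V\setminus N^+$ with potential $\Phi\ge m$ can be replaced by one with potential at most $0.9\Phi$. The replacement has $O(\Phi)$ new triples, all of them $\delta$-edges.

*Proof.* In this proof, $c$ and $C$ are independent of $K$, while $C_K$ may depend on it. None of them depends on $C_*$ or $m_0$.

If $\Phi>80^{-K}L$, discard $M$. Apply Lemma 3 with $S=\emptyset$, drop the edges meeting $N^+$, and apply Kahn's theorem, as (1) permits. The new potential is at most $C2^K180^{-K}L\le0.9\Phi$, and there are at most $L\le80^K\Phi$ new triples. So assume $\Phi\le80^{-K}L$. Below, $\Phi$ always denotes this initial value.

*Step 1: move the unassigned targets away from the corners.* For $k=K,\dots,1$, while more than $z$ unassigned targets have level $k$, apply Lemma 2(2) to them with $r=r_k$. Let $X$ consist of $N^+$, the unassigned vertices, and the triples whose target has level at least $k$. Since $r^{3/2}\ge r_0^{3/2}64^{-K}$,
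$$|X|\le\big(7\cdot80^{-K}+3(16r)^{15/8}\big)L\le r^{3/2}L.$$
Add the resulting edge and delete the at most two triples that it meets. Their targets have lower levels, so the potential does not increase. There are at most $\sum_{k\ge1}2^{-k}\Phi\le\Phi$ such moves. Afterwards, at most $Kz$ unassigned targets have positive level.

*Step 2: choose candidates.* Put $n=\lfloor r_0^{3/2}L/(100\Phi)\rfloor$. We try to give each unassigned vertex of level zero $n$ *candidate* edges, adding one at a time by Lemma 2(2) with $r=r_0$. Let $X$ consist of $N^+$, the unassigned vertices, the triples not inside $\Omega_0$, and the triples met by earlier candidates. The last group has at most $18\Phi n$ vertices, so $|X|\le r_0^{3/2}L$ throughout.

All but at most $z$ of these vertices receive $n$ candidates. Keep a largest balanced set $J$ of those that do, and discard the other candidates. Then $|J|\le3\Phi$, and at most $3(K+1)z$ unassigned vertices lie outside $J$.

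Let $S$ consist of the vertices outside $J$ on the candidates. It is balanced and lies in $\Omega_0$. Let $S'$ be a union of triples of $M$ inside $\Omega_0$ with $|S'|=|S|$. Put $b=1-\tau\mathbf 1_S$ and $b'=1-\tau\mathbf 1_{S'}$. For each class $i$, apply Lemma 3 to the set that agrees with $S'$ on class $i$ and with $S$ elsewhere. Drop the edges not inside $V(M)$. This gives weights $x_i$ with total shortfall at most $C80^{-K}L$.

*Step 3: exchange.* The one or two triples met by a candidate form a block, and every other triple is a block by itself. Open the blocks independently with probability $\theta=1/(3\tau n)$. Note that $c\Phi/L\le\theta\le C\Phi/L$. Make a candidate with an open block *active* with probability $\tau$. Let $F$ consist of the vertices of open blocks that lie on no active candidate. Then $\Pr(v\in F)=\theta b(v)$.

Since $\theta\ge cm/L$, the weights $x_i$ satisfy the bounds in Lemma 4 with
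$$\beta= C_K(C_*\kappa)^{-2},\qquad\alpha= C_K(\kappa^4C_*^{-2}+1/m).$$
As $1/m\le\kappa^4\le16$, we get $\alpha(1+\beta)^2\le C_K(C_*^{-2}+1/m_0)$. So Lemma 4 applies with $\varepsilon=C80^{-K}$. Delete the open triples, add one active candidate at each vertex of $J$ that has one, and make the replacement of Lemma 4.

A vertex of $J$ has $A\sim\mathrm{Bin}(n,1/(3n))$ active candidates. The number of vertices left unassigned among it and its active candidates is
$$\mathbf 1_{A=0}+2(A-1)_+\le1-A+3\binom A2.$$
The mean of the right side is at most $5/6$. All these vertices have level zero, and exactly a third of all unassigned vertices are targets. The new potential $\Phi'$ therefore satisfies
$$\mathbb E\Phi'\le\tfrac56\Phi+C2^K(Kz+80^{-K}\Phi)\le0.85\Phi,$$
by (1) and the choice of $K$ and $C_*$. Markov's inequality gives an outcome with both $\Phi'\le0.9\Phi$ and $|F|\le20\,\mathbb E|F|\le C\Phi$. ∎

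*Proof of Theorem 3.* Start with the empty matching in $V\setminus N^+$, and run through the scales $m=2^{-j}L\ge m_0$, for $j=0,1,\dots$. If the conclusion of Lemma 3 holds at $\delta(m)$, apply Lemma 5 until $\Phi<m$. Otherwise do nothing.

After scale $j$, the potential is at most
$$\Psi_j=2^{-j}L+2^KL\cdot\mathbf 1[\text{Lemma 3 fails at scale }j].$$
This bound does not depend on $N$, and (1) gives $\mathbb E\Psi_j\le C2^{-j}L$. Scale $j$ adds $O(\Psi_{j-1})$ triples, where $\Psi_{-1}=2^KL$. The expected sum of their errors, over all scales, is thus at most
$$C\sum_m m\,\delta(m)\le C\sum_m\big((m/L)^{1/6}+m^{-1/4}\big)=O(1).$$
After the last scale, $O(1)$ targets remain in expectation, and we match them arbitrarily. The speed terms add at most $Lu^2/a^2$. ∎

### B. Polygons with acute angles

*Proof of the second upper bound in Theorem 1.* At each acute corner, take a nearby point on the bisector and drop perpendiculars to the two sides. This cuts off a kite $W_1$. Let $W_k$ be its copy scaled by $2^{1-k}$ about the corner, and put $\lambda_k=4^{-k}L$. The pieces $W_k\setminus W_{k+1}$ are similar hexagons with no acute angle. The central piece that remains has no acute angle either.

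We balance the pieces using triples that cross the cuts. For each class, fix a small perfect triangle across the cut that bounds $W_1$, with the vertex of that class inside $W_1$ and the other two outside. Surround these vertices by small disjoint closed discs interior to the pieces. Use scaled copies at the other cuts.

Call cut $k$ *good* if:

- each class has within $\lambda_k^{0.55}$ of its expected number of points in $W_k$;
- for each of the three triangles, its discs contain $2\lambda_k^{0.55}$ disjoint triples with $\ell\le\lambda_k^{-0.6}$, each vertex lying in the disc of its class.

A cut fails to be good with probability $O(1/\lambda_k)$. For the first condition, this is Chernoff's bound. For the second, split the labels evenly into $\lfloor\lambda_k^{0.6}\rfloor$ balanced groups. The number of suitable triples in one group has mean $\Theta((\lambda_k^{0.4})^3\lambda_k^{-1.2})=\Theta(1)$. Its second moment is bounded, since distinct overlapping triples contribute $O(\lambda_k^{-0.4})$. So the groups independently contain such a triple with probability at least $c$, and Chernoff's bound applies again.

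At each corner, stop at the first $k$ for which the cut is not good or $\lambda_k$ is below a large constant. At each earlier cut, use crossing triples to remove from the kite the excess of every class over the smallest one. Their losses $\ell$ sum to $O(1)$ per cut. The unused vertices of each of these kites, and hence of each piece between them, are now balanced.

Match the rest of $W_{k-1}$ arbitrarily, at loss $O(\lambda_k)$. If $k=1$, match the whole instance arbitrarily. By the failure bound, this costs $O(\log L)$ in expectation.

For each other piece, condition on its class sizes, so that its points are independent and uniform. Pad the classes to equal size with independent dummy points, which form $N_0$. Let $Z$ be the union of the discs in the piece. The dummy points and the crossing vertices number $O(\lambda_j^{0.55})$ in a piece at scale $2^{-j}$, so Theorem 3 applies after rescaling. Including its crossing triples, the piece has expected loss $O(1+\min\{\lambda_j,\ \lambda_j4^ju^2\})$. Summing over the $O(\log L)$ scales gives $O(\log L+Lu^2\log(2/u))$. ∎

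## V. The Greedy Algorithm

*Proof of Theorem 2.* Here a triple is a target with any two sensors, and its *time* is $L\ell$. The greedy algorithm scans triples in order of time and takes each one whose members are unassigned.

Let $f_s(t)$ be the probability that a given target, conditioned to lie at $t$, is unassigned just before time $s$. Define $g_s(p)$ likewise for a sensor. Counting unassigned vertices gives $\int f_s=\int g_s=:\mu(s)$. The expected loss is $I=\int_0^L\mu(s)\,ds$. Since $\mu$ is nonincreasing, $s\mu(s)\le I$.

Put $x=(\log L)^{1/8}$ and $k=\lceil\sqrt{\log L}\rceil$. For a triple at $(t,p,q)$ with time $s\le x$, write the probability that its members are all unassigned just before $s$ as $f_s(t)g_s(p)g_s(q)+\xi(t,p,q)$. We first show that
$$L^2\iiint_{L\ell\le x}|\xi|=O(x^2e^{-k}).\tag{2}$$

Give every label three independent uniform positions. A *link* is a triple of labels, with a choice of their positions, whose time is at most $x$. A *chain* is a sequence of links in which consecutive links share a label. It is *descending* if the times decrease. Let $R(v)$ consist of $v$ and the labels on descending chains from $v$. By induction on time, the fate of $v$ up to time $x$ depends only on the labels in $R(v)$, whichever positions are used.

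In a shortest chain, or a shortest descending chain, from $v$ to another label, every link contains a new label. By Lemma 1(3), the expected number of such continuations with time in $[s,s+ds]$ is at most $Cs\,ds$. So a label of $R(v)$ needs more than $k$ descending links with probability at most $(Cx^2)^k/k!$ in total. The expected number of labels within $2k$ links of $v$ is at most $(Cx^2)^{2k+1}$. By symmetry, two given labels satisfy
$$\Pr\big(R(v)\cap R(w)\ne\emptyset\big)\le\frac{2(Cx^2)^k}{k!}+\frac{(Cx^2)^{2k+1}}{L-1}=O(e^{-k}).\tag{3}$$

Now fix $t,p,q$, and let $Y^1,Y^2,Y^3$ be the three placements of the other $3L-3$ labels. For $v\in\{t,p,q\}$, let $\chi_v(Y)$ indicate that $v$ is unassigned before $s$ when the algorithm runs on $v$ and $Y$ alone. Compute $R(v)$ using only $v$ and those other labels. Condition on the unordered set of positions of each label, which determines the sets $R(v)$. If these three sets are disjoint, then
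$$\chi_t(Y^1)\chi_p(Y^1)\chi_q(Y^1)\quad\text{and}\quad\chi_t(Y^1)\chi_p(Y^2)\chi_q(Y^3)$$
have the same conditional mean.

In that case the first product is also the true survival indicator, unless another link contains two of $t,p,q$. That exception has probability $O(x^2/L)$. The factors of the second product are independent. Their means differ from $f_s(t),g_s(p),g_s(q)$ by at most the probability that a descending chain reaches one of the two omitted labels, placed uniformly.

Each exceptional event involves at most two of $t,p,q$. The measure $L^2\mathbf 1_{L\ell\le x}\,dt\,dp\,dq$ has two-point marginal densities at most $Cx^2$. Hence (3) implies (2).

The decrease of $f_s(t)$ over a time interval is $\binom{2L}2$ times the integral of $f_s g_s g_s+\xi$ over the pairs $(p,q)$ whose time $s$ lies in that interval. Therefore
$$\log\frac{1+1/x}{f_x(t)+1/x}\le2L^2\iint_{L\ell\le x}\big(g_{L\ell}(p)g_{L\ell}(q)+x|\xi|\big)\,dp\,dq.$$
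Integrate over $t$. Jensen's inequality, Lemma 1(3) and (2) give
$$-\log\big(\mu(x)+1/x\big)\le C\int_0^xs\mu(s)^2ds+o(1)\le CI^2+o(1).$$
Since $\mu(x)\le I/x$, we obtain $\log x\le\log(1+I)+CI^2+o(1)$. The theorem follows. ∎

## VI. Conclusion

We determined the order of the expected observability loss for $L$ targets and $2L$ sensors placed uniformly in a convex polygon. For stationary targets in a square, the optimum and the relaxed bound of [1] both stay within a constant of $L$ in expectation, while the greedy value does not. Our constants are large and give no numerical prediction for small instances. The exact growth of the greedy loss remains open, as does the convergence of the optimal loss in the square.

## Appendix

### Proof for Lemma 2

The points of depth less than $r$ have area $O(r^2)$, and $r^{15/8}L\ge L^{1/16}$. So Chernoff's bound gives (1). In the proof of (2), the constants $c,c_0,C$ do not depend on $r_0$.

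For a vertex $v$, call $P$ its *second class* if $v$ is a target, and $T$ otherwise. Suppose that $v$ is a sensor, or a target of depth at least $r$. We claim that there are an orientation and a set $W_v\subseteq\Omega$ of area at least $c_0r$ with the following property. Each second-class position $w\in W_v$ is at least $a$ from $v$, and the perfect third position $\phi(v,w)$ is at least $c_0r$ from the complement of $\Omega$.

A sensor needs an angle of $\pi/4$, and is the apex of a right-angled sector of fixed radius in $\Omega$. A target outside fixed neighborhoods of the right-angled corners is the apex of such a sector with a fixed opening above $\pi/2$. The claim follows in both cases. The remaining case is a target $(x,y)$ with $r\le x+y\le r_*$, for a small fixed $r_*$. Take $W_v=[2r_*,3r_*]\times(0,r/2)$. Then
$$\phi(v,w)=(x+y-w_2,\ y-x+w_1),$$
which proves the claim. This choice also gives the last sentence of (2).

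Take a grid of side $L^{-1/2}$, with cell counts $n_j$. The sum $\sum n_j^3$ has mean $O(L)$, and variance $O(L)$ by the Efron–Stein inequality. So it is at most $CL$ with probability $1-O(1/L)$. By Hölder's inequality, $J$ then meets at least $c|J|^{3/2}L^{-1/2}\ge c/(L\delta^2)$ cells, and at least one.

Let $\delta'$ be the largest power of two not exceeding $\min(\delta,L^{-1/2}/2)$. By pigeonholing, $J$ has an $L^{-1/2}$-separated subset $J'$, of one class and one orientation, with
$$A:=\pi\delta'^2|J'|\ge c/L.$$

Fix the label sets $J'\subseteq X$, and condition on such positions for $J'$. Reveal, one at a time, the at least $L/2$ second-class points $w$ outside $X\cup N_0$. Let $Y$ be the union so far of the discs of radius $\delta'$ about $\phi(v,w)$, over $v\in J'$ with $w\in W_v$. For a single $w$, these discs are disjoint and lie in $\Omega$.

The map $w\mapsto\phi(v,w)$ does not decrease areas. So the expected overlap of each new disc with $Y$ is at most $\pi\delta'^2|Y|$. While $|Y|\le c_0r/2$, each increment of $|Y|$ thus lies in $[0,A]$ and has conditional mean at least $c_0rA/2$. The martingale form of Chernoff's bound gives $|Y|\ge cr$ at the end, except with probability $e^{-crL}$.

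A third-class point outside $X\cup N_0$ then falls in $Y$, except with probability $e^{-crL}$. It completes the required edge. There are at most $\exp(Cr^{3/2}\log(1/r)L)$ choices of $(J',X)$, and $O(\log^2L)$ choices of $(r,\delta')$. For small $r_0$, a union bound completes the proof. ∎

### Proof for Lemma 3

*Step 1: a sampling estimate.* Let $G:\Omega^3\to[0,B\delta^{-2}]$ have integral at most $B$ over any one variable. Put
$$U(t,p)=\frac1L\sum_{q\in Q}G(t,p,q)-\int G(t,p,q)\,dq.$$
We claim that, with $C$ depending on $B$ and $\varepsilon$,
$$\Pr\Big(\max_{|f|\le1}\frac1L\sum_{p\in P}\Big|\frac1L\sum_{t\in T}U(t,p)f(t)\Big|>\varepsilon\Big)\le\frac C{(L\delta)^2}.\tag{4}$$

For a class of functions $\psi$ and independent random signs $\xi_p$, symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] give
$$\Big\|\sup_\psi\Big|\frac1L\sum_p|\psi(p)|-\int|\psi|\Big|\Big\|_2\le4\Big\|\sup_\psi\Big|\frac1L\sum_p\xi_p\psi(p)\Big|\Big\|_2.$$
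Apply this, given $T$ and $Q$, to $\psi(p)=L^{-1}\sum_tU(t,p)f(t)$. The supremum on the right is $L^{-1}\sum_t|L^{-1}\sum_p\xi_pU(t,p)|$. Its second moment is at most $\mathbb EU^2/L\le B^2(L\delta)^{-2}$. Up to an error of that order in second moment, the maximum in (4) therefore equals
$$\sup_{|g|\le1}\frac1L\sum_t\Big|\int U(t,p)g(p)\,dp\Big|.$$
A second application, given $Q$, replaces this by $\sup_{|f|,|g|\le1}\iint Ufg$.

By Cauchy–Schwarz twice, the fourth power of this supremum is at most
$$\int U(t,p)U(t',p)U(t,p')U(t',p').$$
Expand the four sums over $Q$. Only the $O(L^2)$ terms in which no label occurs exactly once have nonzero mean. Each is $O(L^{-4}\delta^{-2})$: bound the last factor by its supremum, and then integrate over $t'$, $p'$ and $p$. Markov's inequality now gives (4).

*Step 2: correcting the loads.* Take Lebesgue measure on the pairs $(t,v)$ for which $t$, $t+v$, $t+iv$ and $t+v+iv$ all lie in $\Omega_0$. Let $\nu$ be the sum of its images under the maps to $(t,t+v,t+iv)$ and to $(t,t+iv,t+v)$. By the symmetry of the square, the three one-point marginals of $\nu$ have a common density $d\le2$. Since all angles of $\Omega_0$ exceed $\pi/2$, we have $d\ge c$ on $\Omega_0$. The two-point marginals have bounded densities.

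Let $h=(h_T,h_P,h_Q)$ be a function on three copies of $\Omega_0$. The marginals of $(h_T+h_P+h_Q)\nu$ are $(d+A)h$, where $A$ is an integral operator with bounded symmetric kernel. Moreover,
$$\langle h,(d+A)h\rangle=\int(h_T+h_P+h_Q)^2d\nu.$$
If this vanishes, comparing the two orientations gives $h_Q(t+iv)=h_Q(t-iv)$ for almost all $t$ and small $v$. As $\Omega_0$ is connected, $h_Q$ is constant. The same holds for $h_P$, and hence for $h_T$. So the null space of $d+A$ consists of the constant triples with sum zero.

Let $\Pi$ be the orthogonal projection onto this space, and put $A'=A+\Pi$. By the Fredholm alternative, $d+A'$ is invertible on $L^2$. Its inverse is $d^{-1}+R$, where
$$R=-d^{-1}A'd^{-1}+d^{-1}A'(d+A')^{-1}A'd^{-1}$$
has a bounded kernel by Cauchy–Schwarz. From $(d+A)(d^{-1}+R)=I-\Pi$ we get
$$dR+Ad^{-1}+AR+\Pi=0.\tag{5}$$

For a bounded kernel $H$, define $\widehat Hg(v)=L^{-1}\sum_{w\ne v}H(v,w)g(w)$ on $V\cap\Omega_0$. Put $g=\mathbf 1_S$ and $h=g/d+\widehat Rg$. Then $|h|\le C_1$, where $C_1\ge1$ depends only on $\Omega_0$. By (5),
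$$(d+\widehat A)h=g-\widehat\Pi g+(\widehat A\widehat R-\widehat{AR})g.$$
Since $S$ is balanced, $\widehat\Pi g=O(1/L)$. The off-diagonal entries of $L(\widehat A\widehat R-\widehat{AR})$ are errors of sample means, with second moment $O(1/L)$, and the diagonal entries are bounded. So, except with probability $O(1/L)$,
$$\sum_v\big|(d+\widehat A)h(v)-g(v)\big|\le\varepsilon L\quad\text{for all }S.\tag{6}$$

*Step 3: the weights.* Extend $d$ by zero to $\Omega$. We define two densities on triples.

- For $G_0$, draw $t$ with density $1-d/4$, draw $v$ uniformly with $a\le|v|\le2a$, and take $(t,t+v,t+iv)$.
- For $G_1$, restrict $\nu$ to $|v|\ge a$.

In both cases, displace the third point by a uniform vector of length at most $\delta$. Discard the mass that leaves $\Omega^3$ for $G_0$, or $\Omega_0^3$ for $G_1$. Both densities satisfy the hypothesis of Step 1, with $B$ depending on $a$.

As $a\to0$ with $\delta\le a$, the one-point marginals of $G_0$ tend to $1-d/4$ in $L^1$. The two-point marginals of $G_1$ tend in $L^1$ to those of $\nu$. Fix $a=\delta_0$ so that these errors are below $\varepsilon$. Put $\tau=1/(12C_1)$ and
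$$x(e)=L^{-2}\Big[G_0(e)+G_1(e)\Big(\frac14-\tau\sum_{v\in e}h(v)\Big)\Big].$$
These weights are nonnegative, supported on $\delta$-edges, and at most $C(L\delta)^{-2}$.

Apply (4) to both densities and all orderings of the classes. This replaces each sum over a third vertex by a two-point marginal. These marginals are bounded, so Chebyshev's inequality controls their sampled row sums and their sampled distance from $A$. Except with probability $O(\gamma)$, the loads are therefore within total error $O(\varepsilon L)$ of $1-\tau(d+\widehat A)h$, for every $S$. By (6), they are within $O(\varepsilon L)$ of $1-\tau\mathbf 1_S$. Lowering the weights at overloaded vertices leaves a total shortfall of $O(\varepsilon L)$.

The number of vertex pairs within distance $2\delta$ has mean $O(L^2\delta^2)$ and variance $O(L^2\delta^2+L^3\delta^4)$. So, except with probability $O(\gamma)$, at most $\varepsilon L$ vertices have more than $C\varepsilon^{-1}(1+L\delta^2)$ vertices within $2\delta$. Delete all edges at these vertices. The third vertices of the edges through a given pair lie in two discs of radius $\delta$. Thus every pair now has load $O((1+L\delta^2)(L\delta)^{-2})=O(\gamma)$. Rescaling $\varepsilon$ completes the proof. ∎

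### Proof for Lemma 4

A *star* $\Gamma$ consists of a *center* $c\in M$ and edges $e_1,e_2,e_3$, where $e_i$ contains the class-$i$ vertex of $c$. The other six vertices of these edges are its *leaves*. The center and the leaves are its seven *elements*. Put
$$\pi(\Gamma)=x_1(e_1)x_2(e_2)x_3(e_3)/b'(c)^2.$$
Under $\pi$, a center has load at most $1$ and a leaf $v$ has load at most $2b(v)$. The total weight is at least $\frac13\sum_vb(v)-3\varepsilon L$. Discard the stars with two elements in one block. By the bound on pair loads, this removes weight $O(\alpha\theta L)$.

Call a leaf *available* if it is in $F$, a center available if it is closed, and a star available if all its elements are. Define
$$y(\Gamma)=\frac\theta2\,\pi(\Gamma)\,\frac{\mathbf 1[\Gamma\text{ available}]}{\prod_{v\text{ a leaf}}\theta b(v)}.$$
The expected total weight is at least $\mathbb E|F|/6-C\varepsilon\theta L$. Given that it is available, a leaf has mean load at most $1$, and a center has mean load at most $\theta/2$.

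Fix $\Gamma$, and let $Y$ be the union of its seven blocks. Call $\Gamma'$ *close* to $\Gamma$ if at least two of its elements lie in $Y$. We claim that
$$\sum_{\Gamma'\text{ close}}\mathbb E[y(\Gamma')\mid\Gamma\text{ available}]\le C\alpha(1+\beta)^2\le C\zeta.\tag{7}$$

If $e_i'$ has $k_i$ leaves in $Y$, the summand is at most $C\theta\prod_i\theta^{-k_i}x_i(e_i')$. Let $R_i^k(c')$ be the sum of $\theta^{-k}x_i(e_i')$ over the choices of $e_i'$ at center $c'$ with $k_i=k$. Since $|Y|\le42$,
$$R_i^0\le1,\quad R_i^1\le C\alpha,\quad R_i^2\le C\beta,\quad\theta\sum_{c'}R_i^1(c')\le C,\quad\theta\sum_{c'}R_i^2(c')\le C\alpha.$$
We may assume $\alpha\le1$. The close stars fall into three cases.

1. Some $k_i=2$. The last bound gives a contribution of at most $C\alpha(1+\beta)^2$.
2. Two of the $k_i$ equal $1$. The second and fourth bounds give at most $C\alpha(1+\beta)$.
3. The center lies in $Y$ and some $k_i=1$. There are $O(1)$ such centers, which give at most $C\theta\alpha(1+\beta)^2$.

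This proves (7).

Two stars that share an element $w$ and are not close are independent, given that $w$ is available. By (7), the conditional variance of the load of $w$ is thus at most $C\zeta$ times its conditional mean. The expected total excess over $1$ of the leaf loads is therefore at most $C\sqrt\zeta\,\theta L$. For a center, the excess is at most the squared deviation from the mean, so centers contribute at most $C\zeta\theta L$.

Stars that share two elements are close. So (7) also bounds the expected sum of squared pair loads by $C\zeta\theta L$. Let $\eta$ be the constant in Kahn's theorem for $k=7$ and $\varepsilon$. The expected total excess of the pair loads over $\eta$ is at most $C\zeta\theta L/\eta$.

Lower the weights until no excess remains. For small $\zeta$, this costs at most $\varepsilon\theta L$ in expectation. Kahn's theorem then gives disjoint available stars whose expected number is at least $\mathbb E|F|/6-C\varepsilon\theta L$. Replace the center of each by its three edges. Each replacement covers six vertices of $F$, which proves the lemma. ∎
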